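# Adaptive Sentencing Prediction in Quasi-Polynomial Time by Implicit Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Saturated Mechanistic Sentencing (SMS) model of Jin, Zheng and Guo applies priority circumstances multiplicatively and other circumstances additively. Its adaptive predictors expand the product into a linear regression whose dimension is exponential in the number $m$ of features. We ask whether it is cheaper to expand an *equation satisfied by the sentence* than to expand the sentence itself, and we determine the saving. Write $\mathcal L(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. First, for bounded positive sentencing factors, we construct an equation that determines the noiseless sentence to accuracy $\varepsilon$ and is linear in only $m^{O(\sqrt{\mathcal L(\varepsilon)})}$ parameters. Second, we give a recursive algorithm that learns this equation from saturated, dependent, nonstationary data. It comes within $\varepsilon$ of the known-parameter relative accuracy in total time $m^{O(\log m/\log\log m)}\varepsilon^{-2-\gamma}$, for every fixed $\gamma>0$. Third, we prove matching lower bounds on dimension. For inverse-polynomial or larger $\varepsilon$, the optimal dimension is $m^{\Theta(\mathcal L)}$ for expansions of the sentence and $m^{\Theta(\sqrt{\mathcal L})}$ for expansions of an equation.

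## 1 Introduction

Mechanistic sentencing models follow the order of operations prescribed by law. In the SMS model [1], a baseline is first multiplied by one factor for each priority circumstance, and is then adjusted by a sum over the remaining circumstances. A purely additive rule would be a linear regression. A purely multiplicative rule would become one after taking logarithms. The legal priority order mixes the two, and this makes prediction expensive.

Firstly, the prediction guarantees known to us for this model multiply out the product, following the method of [2]. With $m_1$ priority features and $m_2$ others, the regression in [1] has dimension $5(m_2+1)2^{m_1}$. Dai et al. [3] report dimension 565,248 for their variant, and note that this rules out Newton-type algorithms such as [4]. They use a gradient algorithm instead, which still updates the whole expanded vector.

Secondly, one may truncate the product and apply polynomial or kernel regression, as is standard in distribution-free learning [5, 6]. Taylor's theorem gives degree $O(\mathcal L(\varepsilon))$ and dimension $m^{O(\mathcal L(\varepsilon))}$. This is polynomial in $m$ for fixed accuracy, but it deteriorates quickly as the accuracy improves.

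Thirdly, both approaches seek a formula for the sentence, although a predictor only needs an equation that it can solve. A polynomial of degree $D$ in one variable has $D+1$ coefficients with which to imitate $e^x$. A polynomial of degree $D$ in each of two variables has $(D+1)^2$ coefficients with which to vanish along the curve $y=e^x$. This suggests a quadratic saving in degree, if the equation has no spurious solutions and can be learned from noisy outputs.

We show that both requirements can be met, and that the saving is optimal. Our contributions are as follows.

- We construct an implicit equation for the SMS model with error $(C/D)^{D^2}$ at degree $D$. Its left side changes sign only near the true sentence.
- We give a recursive predictor with a finite-time guarantee that allows parameter drift and needs no independence, stationarity or excitation. For constant parameters, its cumulative squared error over $T$ cases is $m^{O(\sqrt{\log T/\log\log T})}$.
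- We prove that no choice of features, kernel or bi-Lipschitz link improves on the order of the Taylor exponent. We also prove that no implicit expansion improves on the order of ours.

Several ingredients are classical. The polynomials are the type I Hermite–Padé approximants of Hermite and Mahler [7]; Borwein [8] studied the algebraic approximation of $e^x$ that they give in the quadratic case. Our positivity argument uses Schoenberg's Pólya frequency functions [9]. The scale $\exp(D^2\log D)$ for polynomials on the exponential curve was determined by Coman and Poletsky [10]. Rational functions were used to lower the degree needed for learning in [11], and predicting by finding a root is the idea of defensive forecasting [12]. The recursion is a Kalman-type update [13, 14]. The lower bounds use pattern matrices and smooth dual witnesses [15, 16], together with Forster's method [17]. To our knowledge, the square-root exponent for prediction and the matching dimension bounds are new.

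Section 2 presents the model, the algorithm and the main theorems. Section 3 compares the expansions, and Section 4 concludes. All proofs are in Appendix A.

## 2 Sentence Length Prediction

### 2.1 Saturated Mechanistic Sentencing Model

The model of [1] is
$$y_{k+1}=S_k(f_k+\zeta_{k+1}),\qquad f_k=\Pi_kB_k,$$
$$\Pi_k=\prod_{i=1}^{m_1}\big(1+p_iz_k^{(i)}\big),\qquad B_k=\Big(a_k+\sum_{l=1}^4b_lx_k^{(l)}\Big)\Big(1+\eta+\sum_{j=1}^{m_2}q_jv_k^{(j)}\Big).$$
Here $S_k$ clips to the statutory range $[L_k,U_k]$, and $\zeta_{k+1}$ is noise. The features $a_k,x_k,z_k,v_k$ are observed before the prediction is made. The weights $\theta=(b,p,q,\eta)$ are unknown, and we write $\theta_k$ when they vary with time.

The priority features are indicators, so the model depends on two linear forms:
$$\log\Pi_k=z_k^\top u,\qquad B_k=\chi_k^\top\omega.$$
Here $u_i=\log(1+p_i)$, $\chi_k=[a_k;x_k]\otimes[1;v_k]$ and $\omega=[1;b]\otimes[1+\eta;q]$.

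### 2.2 Algorithm Design

**Notations and Assumptions**

Put $m=\max\{m_1,m_2,16\}$. Norms are Euclidean or spectral unless marked otherwise. Features, thresholds, weights and noise are adapted to a filtration $\{\mathcal F_k\}$, and $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. The letter $C$ and the $O(\cdot)$ notation denote constants depending only on $L,c,M,\underline g$ below. Running times count arithmetic operations and evaluations of $G_k$.

**Assumption 2.1.** We have $z_k\in\{0,1\}^{m_1}$. For a known $L\ge3$, every feature and weight has absolute value at most $L$, and
$$1+p_i\ge 1/L,\qquad 1/L\le\Pi_k\le L,\qquad 1/L\le f_k\le L.$$

**Assumption 2.2.** The thresholds are known and satisfy $0<c\le L_k<U_k\le M$.

**Assumption 2.3.** The function $G_k(x)=\mathbb E_kS_k(x+\zeta_{k+1})$ is known. Its difference quotients on $[1/L,L]$ are at least a known constant $\underline g>0$.

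**Remark 2.4.** Assumptions 2.2 and 2.3 correspond to those of [1], and $G_k$ is automatically 1-Lipschitz. The binary and positivity conditions in Assumption 2.1 are additional. Positivity says that a circumstance may shorten a sentence but cannot annul it or make it negative. Without such a condition, weights $p_i\in\{0,-2\}$ would make $\Pi_k$ an arbitrary parity function.

**The Implicit Least Squares Algorithm**

Fix an odd degree $D$. Our regressor depends on a *candidate sentence* $t\in[1/L,L]$:
$$\varphi_k(t)=[1;z_k]^{\otimes D}\otimes[1;\chi_k/t]^{\otimes D}\in\mathbb R^d,\qquad d=(m_1+1)^D(5m_2+6)^D.$$

> **Algorithm 1: Implicit least squares**
>
> **Input:** odd $D$; tracking parameter $\nu\in[0,1]$; gain $\mu=3C_1^D/\underline g$, with $C_1$ from Theorem 2.5.
>
> Set $\hat\vartheta_0=0$ and $P_0=I$. For $k=0,1,2,\dots$:
>
> 1. Let $r(t)=\varphi_k(t)^\top\hat\vartheta_k$. If $r(1/L)\le0$, set $t_k=1/L$. Otherwise, if $r(L)\ge0$, set $t_k=L$. Otherwise bisect to find $t_k$ with $|r(t_k)|\le D^{-D^2}$.
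> 2. Predict $\hat y_{k+1}=S_k(t_k)$ and observe $y_{k+1}$.
> 3. Put $\varphi_k=\varphi_k(t_k)$, $\ r_k=r(t_k)$, $\ \alpha_k=(1+\varphi_k^\top P_k\varphi_k)^{-1}$ and $Y_k=\mu(y_{k+1}-G_k(t_k))$.
> 4. Update
> $$\hat\vartheta_{k+1}=\hat\vartheta_k+\alpha_kP_k\varphi_k(Y_k-r_k),\qquad P_{k+1}=P_k-\alpha_kP_k\varphi_k\varphi_k^\top P_k+\nu I.$$

The nonlinear regressor is evaluated at the prediction and never at the noisy output. The noise therefore enters the update linearly.

### 2.3 Main Theorems

The first theorem gives the equation that the algorithm learns.

**Theorem 2.5.** *There is a constant $C_1\ge1$, depending only on $L$, with the following property. For every odd $D$ there is a map $\theta\mapsto\vartheta(\theta)\in\mathbb R^d$ such that, under Assumption 2.1 and for all $t\in[1/L,L]$,*
$$\varphi_k(t)^\top\vartheta(\theta_k)=W\,(f_k-t)+E,\qquad C_1^{-D}\le W\le C_1^D,\qquad |E|\le(C_1/D)^{D^2}. \tag{1}$$
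*Here $W$ and $E$ may depend on the case, the weights and $t$. The norm and the Lipschitz constant of $\vartheta$ are at most $m^{CD}$.*

As in [1], we measure performance by the relative accuracy
$$\mathrm{RA}(T)=1-\frac1T\sum_{k<T}\frac{|y_{k+1}-\hat y_{k+1}|}{y_{k+1}}.$$
Let $\mathrm{RA}^*(T)$ be its value for the known-parameter predictor $S_k(f_k)$. Put
$$R_T=\sum_{k<T}(f_k-t_k)^2,\qquad \Xi_T=\sum_{k<T}\|\theta_{k+1}-\theta_k\|^2.$$

**Theorem 2.6.** *Under Assumptions 2.1–2.3, Algorithm 1 processes case $k$ in time $m^{CD}\log(k+2)$. With probability at least $1-\delta$, simultaneously for all $T\geq1$,*
$$R_T\le m^{CD}\Big(\log\frac{2T}\delta+T\sqrt\nu+\frac{\Xi_T}\nu\Big)+T\Big(\frac CD\Big)^{2D^2}, \tag{2}$$
*where $0/0=0$. Moreover, $|\mathrm{RA}(T)-\mathrm{RA}^*(T)|\le c^{-1}\sqrt{R_T/T}$.*

**Corollary 2.7.** *For $0<\varepsilon\le1/20$ there is an odd $D=O(\sqrt{\mathcal L(\varepsilon)})$ for which the following hold.*

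1. *For constant weights and $\nu=0$, with probability at least $1-\delta$,*
$$|\mathrm{RA}(T)-\mathrm{RA}^*(T)|\le\varepsilon\quad\text{for all }T\ge m^{CD}\varepsilon^{-2}\log(2/\delta).$$
2. *For every $\gamma>0$, we have $m^{CD}\le m^{C_\gamma\log m/\log\log m}\,\varepsilon^{-\gamma}$.*
3. *If $\limsup_T\Xi_T/T\le\varepsilon^2$ almost surely and $\nu=\varepsilon^{4/3}$, then almost surely*
$$\limsup_T|\mathrm{RA}(T)-\mathrm{RA}^*(T)|\le m^{CD}\varepsilon^{1/3}.$$

Parts 1 and 2 give the total running time stated in the abstract, at fixed confidence. For constant weights, taking $\varepsilon=T^{-1/2}$ in the choice of $D$ turns (2) into
$$R_T\le m^{O(\sqrt{\log T/\log\log T})}\log(2/\delta).$$

**Remark 2.8.** The benchmark $S_k(f_k)$ is the one used in [1]. The exact minimizer of conditional relative error is a median weighted by $1/y$, and it may differ from this benchmark. If the noise law is known, one can output that weighted median with $t_k$ in place of $f_k$. For $a\in[L_k,U_k]$, the function $x\mapsto\mathbb E_k|1-a/S_k(x+\zeta_{k+1})|$ is $(M/c^2)$-Lipschitz. The excess conditional error is thus at most $2Mc^{-2}|f_k-t_k|$, and (2) controls it too.

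For the lower bounds, a small part of the model suffices. Let $\mathcal C_m$ be the family with $m_1=m_2=m$, baseline $1$, $\eta=0$, arbitrary cases $z,v\in\{0,1\}^m$, and weights
$$p_i,q_j\ge0,\qquad\sum_i\log(1+p_i)\le1,\qquad\sum_jq_j\le1.$$
It satisfies Assumption 2.1 with $L=6$.

**Definition 2.9.** Fix $\kappa\ge1$.

- An *explicit $\varepsilon$-expansion* consists of a map $\Phi$ of cases and a map $\Psi$ of weights into a Hilbert space, and a link $\Gamma:\mathbb R\to\mathbb R$ with difference quotients in $[1/\kappa,\kappa]$. It must satisfy $|\Gamma(\langle\Phi,\Psi\rangle)-f|\le\varepsilon$ throughout $\mathcal C_m$. Its *size* is the smaller of the dimension and $\sup\|\Phi\|^2\sup\|\Psi\|^2$.
- An *implicit $\varepsilon$-expansion* of size $d$ gives, for every $t$, maps $\Phi_t$ of cases and $\Psi_t$ of weights into $\mathbb R^d$. It must satisfy $(f-t)\langle\Phi_t,\Psi_t\rangle>0$ whenever $|f-t|>\varepsilon$.

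The maps are arbitrary. The explicit class includes the expansion of [1], its truncations, kernel expansions and the logarithmic link. Theorem 2.5 gives an implicit expansion.

**Theorem 2.10.** *There is $C=C(\kappa)$ such that, for all integers $D\ge2$ and $m\ge D^C$:*

*(a) if $\varepsilon\le D^{-CD}$, every explicit $\varepsilon$-expansion has size at least $(m/D^C)^D$;*

*(b) if $\varepsilon\le D^{-CD^2}$, every implicit $\varepsilon$-expansion has size at least $m^{D/2}D^{-CD^2}$.*

## 3 Comparison of Expansions

The theorems determine the order of the exponent for both kinds of expansion.

**Corollary 3.1.** *Fix $\gamma>0$. There is $\varepsilon_0>0$ such that the following table holds for $\mathcal C_m$ and all large $m$. The middle column gives the optimal size for $m^{-A}\le\varepsilon\le\varepsilon_0$, where $A$ is any fixed constant. The last column gives the smallest $\mathcal A(m)$ for which size $\mathcal A(m)\varepsilon^{-\gamma}$ suffices for all $0<\varepsilon\le\varepsilon_0$.*

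| Expansion | Optimal size | Smallest $\mathcal A(m)$ |
|---|---|---|
| Explicit | $m^{\Theta(\mathcal L(\varepsilon))}$ | at least $\exp(m^{\Omega(1)})$ |
| Implicit | $m^{\Theta(\sqrt{\mathcal L(\varepsilon)})}$ | $m^{\Theta(\log m/\log\log m)}$ |

Thus, if the dependence on accuracy is to stay polynomial, every explicit expansion must grow exponentially in a power of $m$. Implicit expansions reduce this to quasi-polynomial growth, and they cannot reduce it further.

The comparison is asymptotic. We report no experiments, and we do not claim a practical saving at the value $m_1=13$ used in [3].

## 4 Conclusion

The legal priority order does not force prediction to take exponential time. Learning an equation for the sentence replaces the exponent $\mathcal L(\varepsilon)$ by its square root, under the dependent, saturated and drifting data for which the SMS model was designed.

Two limitations remain. Our lower bounds concern representations, so they are not running-time bounds for arbitrary algorithms. Also, like the expanded estimate in [1], our estimate $\hat\vartheta_k$ need not correspond to any vector of legal weights.

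## Appendix A Proof of Main Theorems

Throughout, $K=(D+1)^2$. Other auxiliary notation is local to each subsection.

### A.1 The implicit equation

**Lemma A.1.** *For odd $D$ there is a polynomial $A(x,y)=\sum_{l,j=0}^Dc_{lj}x^ly^j$ with $|c_{lj}|\le3^D$ such that, for $|x|\le\log L$ and $L^{-2}\le\rho\le L^2$,*
$$A(x,\rho e^x)=(1-\rho)W_0+E_0,\qquad C^{-D}\le W_0\le C^D,\qquad|E_0|\le(C/D)^{D^2}.$$

*Proof.* Put $H(s)=\prod_{j=0}^D(s-j)^{D+1}$ and $H_0=H(D/2)$. Since $D+1$ is even, $H\ge0$ on $\mathbb R$. Define polynomials $A_j$ of degree at most $D$ by
$$A_j(x)e^{jx}=\operatorname*{Res}_{s=j}\frac{H_0e^{xs}}{H(s)},$$
and set $A(x,y)=\sum_{j=0}^DA_j(x)y^j$. For $0\le l\le D+1$, let $s_l=l-\frac12$ and
$$I_l(x)=\frac{H_0}{2\pi\mathrm i}\int_{s_l-\mathrm i\infty}^{s_l+\mathrm i\infty}\frac{e^{xs}}{H(s)}\,ds.$$
The residue theorem gives $A_j(x)e^{jx}=I_{j+1}-I_j$. Summation by parts then yields
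$$A(x,\rho e^x)=(1-\rho)\underbrace{\sum_{l=1}^DI_l\rho^{l-1}}_{W_0}+\underbrace{I_{D+1}\rho^D-I_0}_{E_0}.$$

*Positivity.* Let $\gamma_0,\dots,\gamma_D$ be independent, each a sum of $D+1$ independent standard exponential variables. Put $X_l=\sum_j\gamma_j/(s_l-j)$. Then
$$\frac{H(s_l)}{H(s_l+\mathrm i\tau)}=\prod_{j=0}^D\Big(1+\frac{\mathrm i\tau}{s_l-j}\Big)^{-(D+1)}=\mathbb Ee^{-\mathrm i\tau X_l}.$$
By Fourier inversion,
$$I_l(x)=\frac{H_0}{H(s_l)}e^{s_lx}h_l(x),$$
where $h_l$ is the probability density of $X_l$.

One independent summand of $X_l$ is $\pm2$ times a standard exponential, so $h_l\le\frac12$. Also,
$$\frac{H(s_{l+1})}{H(s_l)}=\Big(\frac{l+1/2}{D-l+1/2}\Big)^{D+1},$$
so $H(s_l)$ is smallest at $l_*=(D+1)/2$, where it equals $H_0$. Hence
$$0\le I_l(x)\le\tfrac12e^{s_lx}, \tag{3}$$
and $W_0\le C^D$.

The variable $X_{l_*}$ is symmetric. Its variance is at most $(D+1)\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\pi^2(D+1)$. The two central indices $j$ supply a summand of density $\frac14e^{-|x|/2}$. The rest is an independent centered variable $X'$, with $\mathbb E|X'|\le\pi\sqrt{D+1}$. Jensen's inequality gives
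$$h_{l_*}(x)=\tfrac14\mathbb Ee^{-|x-X'|/2}\ge\tfrac14\exp\big(-|x|/2-\pi\sqrt{D+1}/2\big).$$
The single term $l=l_*$ therefore shows that $W_0\ge C^{-D}$.

*Remainder.* Moving the contours outward shows that $I_0=0$ for $x\ge0$, and that $I_{D+1}=0$ for $x\le0$. Thus $|E_0|\le L^{2D}|I_{D+1}-I_0|$.

The difference $I_{D+1}-I_0$ is $H_0$ times the divided difference of $s\mapsto e^{xs}$ at the $K$ roots of $H$. It equals $H_0x^{K-1}e^{x\sigma}/(K-1)!$ for some $\sigma\in[0,D]$. The arithmetic–geometric mean inequality gives $H_0\le((D+1)/4)^K$, and $1/(K-1)!\le K(e/K)^K$. Consequently
$$|E_0|\le KL^{3D}\Big(\frac{\log L}{D+1}\Big)^K\le(C/D)^{D^2}.$$

*Coefficients.* By (3), $|A_j(x)|\le\frac12e^{|x|/2}\le1$ on $[-1,1]$. Bernstein's growth inequality bounds $|A_j|$ by $(1+\sqrt2)^D$ on the unit circle. Cauchy's estimate then bounds its coefficients by $3^D$. ∎

**Proof of Theorem 2.5.** Apply Lemma A.1 with $x=-z_k^\top u$ and $y=\chi_k^\top\omega/t$. Then $\rho=ye^{-x}=f_k/t$. Writing $\mathbf e$ for the first unit vector in either factor, set
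$$\vartheta(\theta)=-\sum_{l,j}c_{lj}\,[0;-u]^{\otimes l}\otimes\mathbf e^{\otimes(D-l)}\otimes[0;\omega]^{\otimes j}\otimes\mathbf e^{\otimes(D-j)}.$$
Then
$$\varphi_k(t)^\top\vartheta=-A(x,y)=(W_0/t)(f_k-t)-E_0,$$
which is (1). On the box of permitted weights, $u$ and $\omega$ have norms and Lipschitz constants $O(\sqrt m)$. The product rule gives the bounds on $\vartheta$. ∎

### A.2 The adaptive predictor

**Proof of Theorem 2.6.** Write
$$\Delta_k=f_k-t_k,\qquad\vartheta_k=\vartheta(\theta_k),\qquad s_k=\varphi_k^\top\vartheta_k,\qquad\epsilon_D=(C_1/D)^{D^2}.$$
By (1), and by inspection of the three alternatives in Step 1,
$$s_k=W_k\Delta_k+E_k,\qquad|E_k|\le\epsilon_D,\qquad r_k\Delta_k\le\epsilon_D|\Delta_k|. \tag{4}$$
Also $Y_k=\mu g_k\Delta_k+\mu w_{k+1}$, where $g_k\in[\underline g,1]$ and $w_{k+1}=y_{k+1}-G_k(f_k)$. Given $\mathcal F_k$, the variable $w_{k+1}$ is centered and lies in an interval of length at most $M$.

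Let $P_k^+=(P_k^{-1}+\varphi_k\varphi_k^\top)^{-1}$, so that $P_{k+1}=P_k^++\nu I$. Write $\|x\|_Z^2=x^\top Zx$. Completing the square gives, for every $\vartheta$,
$$\|\vartheta-\hat\vartheta_{k+1}\|^2_{(P_k^+)^{-1}}=\|\vartheta-\hat\vartheta_k\|^2_{P_k^{-1}}+(Y_k-\varphi_k^\top\vartheta)^2-\alpha_k(Y_k-r_k)^2. \tag{5}$$
Cauchy–Schwarz gives $\|x+x'\|^2_{P_{k+1}^{-1}}\le\|x\|^2_{(P_k^+)^{-1}}+\|x'\|^2/\nu$. Hence the Lyapunov function $V_k=\|\vartheta_k-\hat\vartheta_k\|^2_{P_k^{-1}}$ satisfies
$$V_{k+1}-V_k\le(1-\alpha_k)Y_k^2+s_k^2-\alpha_kr_k^2-2Y_k(s_k-\alpha_kr_k)+\frac{\|\vartheta_{k+1}-\vartheta_k\|^2}\nu. \tag{6}$$

*Noise term.* Define
$$N_k=-2\mu w_{k+1}(s_k-\alpha_kr_k)-\tfrac12(s_k-\alpha_kr_k)^2.$$
Hoeffding's lemma gives $\mathbb E_k\exp(N_k/(\mu M)^2)\le1$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{k<T}N_k\le\mu^2M^2\log(1/\delta)\quad\text{for all }T.$$

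*Decrease.* We have $\frac12(s_k-\alpha_kr_k)^2\le s_k^2+\alpha_kr_k^2$. The choice of $\mu$ ensures $\mu\underline gW_k\ge2W_k^2+1$. Using (4), the three middle terms on the right of (6) sum to at most
$$\begin{aligned}N_k+2s_k^2-2\mu g_k\Delta_k(s_k-\alpha_kr_k)&\le N_k-2\Delta_k^2+4\mu\epsilon_D|\Delta_k|+4\epsilon_D^2\\&\le N_k-\Delta_k^2+8\mu^2\epsilon_D^2.\end{aligned}$$
Summing (6) and using $|Y_k|\le\mu M$, we obtain
$$R_T\le\|\vartheta_0\|^2+\frac{m^{CD}\Xi_T}\nu+\mu^2M^2\Big(\log\frac1\delta+\sum_{k<T}(1-\alpha_k)\Big)+8\mu^2T\epsilon_D^2. \tag{7}$$

*Gain terms.* Choose $\Phi\ge1$ with $\|\varphi_k\|\le\Phi\le m^{CD}$ for all $k$. We have
$$1-\alpha_k\le\log(1/\alpha_k)=\log\det P_k-\log\det P_k^+,\qquad P_T^{-1}\preceq(1+T\Phi^2)I.$$
If $\nu>0$, then $P_k\succeq\beta I$ with $\beta=\sqrt\nu/\Phi$. This follows by induction, because $\beta/(1+\beta\Phi^2)+\nu\ge\beta$. Therefore
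$$\log\det P_{k+1}-\log\det P_k^+\le d\nu(\beta^{-1}+\Phi^2)\le2d\Phi^2\sqrt\nu.$$
The left side vanishes when $\nu=0$. Telescoping gives
$$\sum_{k<T}(1-\alpha_k)\le d\log(1+T\Phi^2)+2d\Phi^2T\sqrt\nu.$$
Substitution in (7) proves (2).

The bound on $\mathrm{RA}$ follows from $y_{k+1}\ge c$, the 1-Lipschitz property of $S_k$, and Cauchy–Schwarz.

*Running time.* Taking $\vartheta=0$ in (5) gives $\|\hat\vartheta_k\|^2_{P_k^{-1}}\le k\mu^2M^2$. Since $P_k\preceq(k+1)I$, we get $\|\hat\vartheta_k\|\le(k+1)\mu M$. Thus $r(t)$ has Lipschitz constant at most $m^{CD}(k+1)$, and bisection takes $O(D^2\log(2D)+D\log m+\log(k+2))$ steps. Each step, and the update, costs $m^{O(D)}$. ∎

**Proof of Corollary 2.7.** Take the least odd $D$ for which $(C/D)^{D^2}\le c\varepsilon/2$, with the constant in (2). Then $D^2\log D=O(\log(1/\varepsilon))$, so $D=O(\sqrt{\mathcal L(\varepsilon)})$. Also $\log(1/\varepsilon)\le m^{O(D)}$. Part 1 now follows from Theorem 2.6, after enlarging $C$.

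For part 2, suppose first that $D\log D\ge C'\gamma^{-1}\log m$, with $C'$ sufficiently large. Then $CD\log m\le\gamma\log(1/\varepsilon)$. In the remaining case, $D\le C_\gamma\log m/\log\log m$.

For part 3, divide (2) by $T$ and let $T\to\infty$. The resulting bound does not depend on $\delta$, so it holds almost surely. ∎

### A.3 The lower bounds

Here constants may also depend on $\kappa$. Let $\mathcal P$ be the $K$-dimensional space of polynomials of degree at most $D$ in each of $x$ and $y$. For $p\in\mathcal P$, let $\|p\|$ denote the supremum norm on $[0,1]^2$. Put $F(x,y)=e^x(1+y)$.

We first spread $x$ and $y$ over many features, so that a few features reveal only polynomial information about them.

Let $n=2D+1$, and let $Q$ be a power of two. Given *shares* $\sigma\in\{0,\dots,Q-1\}^n$ and *bits* $\beta\in\{0,1\}^{3n}$, set
$$X=\frac{\sum_i\sigma_i+Q|\beta|}{4nQ}\in[0,1],$$
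where $|\beta|$ is the number of ones. Define $Y$ in the same way from a second copy $(\sigma',\beta')$. Let $\Omega$ be the product space of these $8n$ coordinates, with the uniform measure, and write $\boldsymbol\sigma=(\sigma,\sigma')$.

Let $\mathcal V$ be the span of the functions of at most $D$ coordinates. Let $\mathcal V_0$ be the span of the functions of at most $D$ shares. Let $\mathcal G$ be the set of multiples of $1/(4nQ)$ in $[1/4,3/4]$.

For $\pi=(x,y)\in\mathcal G^2$, define a distribution on $\Omega$ as follows. Draw $\sigma$ uniformly subject to $\sum_i\sigma_i\equiv4nQx\pmod Q$. Then draw $\beta$ uniformly with $|\beta|=4nx-\sum_i\sigma_i/Q$, which is an integer in $[0,3n]$. Do the same independently for $y$. The density $\rho_\pi$ of this distribution is supported on $\{(X,Y)=\pi\}$ and satisfies $0\le\rho_\pi\le Q^22^{6n}$.

**Lemma A.2.** *For each $g\in\mathcal V$ there is a polynomial $\tilde g(\boldsymbol\sigma;x,y)$, lying in $\mathcal P$ as a function of $(x,y)$ and with coefficients in $\mathcal V_0$, such that*
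$$\mathbb E[g\mid\boldsymbol\sigma,|\beta|,|\beta'|]=\tilde g(\boldsymbol\sigma;X,Y).$$
*For all $h\in\mathcal V_0$ and $\pi\in\mathcal G^2$,*
$$\mathbb E[\rho_\pi hg]=\mathbb E[h\,\tilde g(\boldsymbol\sigma;\pi)]. \tag{8}$$
*In particular, if $\pi_i\in\mathcal G^2$ and $\sum_ic_ip(\pi_i)=0$ for all $p\in\mathcal P$, then $\sum_ic_i\rho_{\pi_i}\perp\mathcal V$.*

*Proof.* By linearity, take $g$ to be a function of $a$ shares times a monomial in $b$ bits, with $a+b\le D$. The conditional mean of the monomial is a polynomial of total degree $b$ in $(|\beta|,|\beta'|)$. Substitute $|\beta|=4nX-\sum_i\sigma_i/Q$, and likewise for $|\beta'|$. Each resulting term involves at most $a+b$ shares. This proves the first assertion.

The function $\rho_\pi h$ depends only on the conditioning variables. So the left side of (8) equals $\mathbb E[\rho_\pi h\,\tilde g(\boldsymbol\sigma;\pi)]$. Now $h\tilde g(\cdot;\pi)$ is a sum of functions of at most $2D=n-1$ shares. Any $n-1$ shares are independent and uniform under $\rho_\pi$, which proves (8). Taking $h=1$ gives the last assertion. ∎

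Next we embed a pattern matrix in $\mathcal C_m$. Put $N=\lfloor m/(n(3+\log_2Q))\rfloor$. Rows are indexed by $w\in\Omega^N$, and columns by $\iota\in\{1,\dots,N\}^{8n}$. Let $w_\iota\in\Omega$ take its $j$-th coordinate from copy $\iota_j$ of $w$. For a function $\psi$ on $\Omega$, write $[\psi]$ for the matrix with entries $\psi(w_\iota)$. Let $\mathcal N$ be its number of entries.

A row defines a case. The binary digits of all copies of $(\sigma,\beta)$ form $z$, and those of $(\sigma',\beta')$ form $v$, padded with zeros. A column defines weights. Each selected digit receives its place value in $X$ or $Y$ as $\log(1+p_i)$ or $q_j$, respectively, and all other weights are zero. These weights belong to $\mathcal C_m$, and the matrix of noiseless sentences is $[F(X,Y)]$.

Below we always have $\log Q=O(D^2\log D)$. Hence $N\ge m/D^{O(1)}$ when $m\ge D^C$.

**Lemma A.3** (a form of the pattern matrix bound [15]). *If $\psi\perp\mathcal V$, then*
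$$\|[\psi]\|\le\sqrt{\mathcal N}\,N^{-(D+1)/2}\|\psi\|_\infty.$$

*Proof.* Let $\psi=\sum_{|S|>D}\psi_S$ be the Efron–Stein decomposition. Independence gives
$$\mathbb E_w\,\psi(w_\iota)\psi(w_{\iota'})=\sum_{S\subseteq\{j:\ \iota_j=\iota'_j\}}\mathbb E\psi_S^2.$$
Thus $[\psi]^\top[\psi]$ has nonnegative entries, and each of its row sums equals $\mathcal N\sum_SN^{-|S|}\mathbb E\psi_S^2$. This bounds its largest eigenvalue. ∎

**Proof of Theorem 2.10(a).** Put $h=\Gamma^{-1}-\Gamma^{-1}(1)$ and $J=h\circ F$. On $[0,1]^2$, the function $J$ is bounded and Lipschitz, with constants depending only on $\kappa$.

Let $\tau=1/(8n)$ and $\lambda=e^\tau$. For $0\le i,j\le2D$, put $x_i=\frac14+i\tau$ and $y_j=\frac54\lambda^j-1$. These numbers lie in $[1/4,3/4]$. Moreover $J(x_i,y_j)=h_{i+j}$, where $h_r=h(\frac54e^{1/4}\lambda^r)$. In particular, $h_1-h_0\ge\tau/\kappa$.

Consider the polynomials $Z_1(s)=(s-1)^{D+1}$ and $Z_2(s)=\prod_{l=0}^D(s-\lambda^l)$. There is an identity
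$$U_1Z_1+U_2Z_2=s-1,\qquad\deg U_1,\deg U_2<D,$$
with coefficients of size $D^{O(D)}$. Indeed, take $U_2$ to be the Taylor polynomial of degree $D-1$ of $(s-1)/Z_2(s)$ at $1$. Cauchy's estimate on $|s-1|=\tau/2$ bounds its coefficients. Division by $Z_1$ then gives $U_1$.

Substitute the shift operator $\mathsf S$ for $s$, and apply the identity to the sequence $(h_r)$. It follows that for some $r<D$, either $Z_1(\mathsf S)h_r$ or $Z_2(\mathsf S)h_r$ has modulus at least $D^{-O(D)}$.

The first quantity is a combination of $J(x_0,y_r),\dots,J(x_{D+1},y_r)$. The second is a combination of $J(x_r,y_0),\dots,J(x_r,y_{D+1})$. Each combination annihilates $\mathcal P$ and has last coefficient $1$. Each is therefore the error of Lagrange extrapolation on $D+2$ points of an axis-parallel line, with spacing at least $\tau$.

While the spacing stays above $\tau/2$, the extrapolation weights and their derivatives in the nodes are $D^{O(D)}$. We may thus round the points to $\mathcal G^2$, with a sufficiently large $Q=D^{O(D)}$, and keep half of the extrapolation error. Lemma A.2 now gives $\psi=\sum_ic_i\rho_{\pi_i}$ with
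$$\psi\perp\mathcal V,\qquad\|\psi\|_\infty\le D^{O(D)},\qquad|\mathbb E[\psi J(X,Y)]|\ge D^{-O(D)}.$$

Let $\mathsf M$ be the matrix of inner products of an explicit expansion, and subtract $\Gamma^{-1}(1)$ from every entry to obtain $\mathsf M'$. The entries of $\mathsf M'$ are within $\kappa\varepsilon$ of those of $[J(X,Y)]$. Since $\mathbb E\psi=0$, for $\varepsilon\le D^{-CD}$ we have
$$|\langle\mathsf M,[\psi]\rangle|=|\langle\mathsf M',[\psi]\rangle|\ge\mathcal ND^{-O(D)}.$$
By trace duality and Lemma A.3, both matrices have nuclear norm at least $\sqrt{\mathcal N}N^{(D+1)/2}D^{-O(D)}$.

On the other hand, the nuclear norm of $\mathsf M$ is at most $\sqrt{\mathcal N}\sup\|\Phi\|\sup\|\Psi\|$. In dimension $d$, the matrix $\mathsf M'$ has rank at most $d+1$ and bounded entries, so its nuclear norm is $O(\sqrt{(d+1)\mathcal N})$. Both measures of size are therefore at least $N^{D+1}D^{-O(D)}$. ∎

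For part (b) we need a discrete version of the exponential-curve inequality of [10].

**Lemma A.4.** *Let $\tau=1/(20K)$ and $t\in[2.4,2.5]$. For $0\le r<K$, put $x_r=\frac12-r\tau$ and $\pi_r=(x_r,\,te^{-x_r}-1)$. There is $1\le\Lambda\le D^{O(D^2)}$, independent of $t$, such that*
$$\|p\|\le\Lambda\max_r|p(\pi_r)|\qquad\text{for all }p\in\mathcal P.$$

*Proof.* Put $\xi=(\frac12-x)/\tau$ and $\lambda=e^\tau$. Write
$$p(x,y)=\sum_{j=0}^Dp_j(\xi)\big((1+y)\sqrt e/t\big)^j,\qquad\deg p_j\le D.$$
For all $r\ge0$ let $a_r=\sum_jp_j(r)\lambda^{jr}$, so that $a_r=p(\pi_r)$ for $r<K$. Assume $|a_r|\le1$ for $r<K$.

The sequence $(a_r)$ satisfies the linear recurrence with characteristic polynomial $H(s)=\prod_{j=0}^D(s-\lambda^j)^{D+1}$. Therefore
$$\sum_{r\ge0}a_rs^{-r-1}=Z(s)/H(s)$$
for large $|s|$, where $Z$ is the polynomial part of $H(s)\sum_{r<K}a_rs^{-r-1}$. In particular, $|Z(s)|\le C^K$ for $|s|\le2$.

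Each $a_r$ is the sum of the residues of $s^rZ/H$. The residue of $s^\xi Z/H$ at $\lambda^j$, with the principal branch, is $\lambda^{j\xi}$ times a polynomial in $\xi$. By uniqueness of exponential polynomial representations,
$$p_j(\xi)\lambda^{j\xi}=\operatorname*{Res}_{s=\lambda^j}\frac{s^\xi Z(s)}{H(s)}.$$
On the circle $|s-\lambda^j|=\tau/2$, we have $\frac12\le|s|\le2$ and $|H(s)|\ge(\tau/2)^K$. For $x\in[0,1]$, we have $|\xi|\le10K$. Hence $|p_j(\xi)|\le(C/\tau)^K$, and the claim follows. ∎

**Proof of Theorem 2.10(b).** Choose a power of two $Q\in[8KD\Lambda,16KD\Lambda]$. The function $F(X,Y)$ takes at most $(4nQ+1)^2$ values on $\Omega$. Hence some $t\in[2.4,2.5]$ is at distance at least $D^{-O(D^2)}$ from all of them. Put $s=\operatorname{sign}(F(X,Y)-t)$. For $\varepsilon\le D^{-CD^2}$, an implicit expansion of size $d$ gives a matrix of rank at most $d$ with sign pattern $[s]$.

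We construct $\psi\perp\mathcal V$ with $s\psi\ge1$ everywhere.

*A witness near the curve.* The points $\pi_r$ of Lemma A.4 lie on $\{F=t\}$, inside $[0.45,0.6]^2$. Round both coordinates up to get $\pi_r^+\in\mathcal G^2$, and down to get $\pi_r^-\in\mathcal G^2$. Since $F$ increases in both variables, $F(\pi_r^+)>t>F(\pi_r^-)$.

Markov's inequality bounds each partial derivative of $p\in\mathcal P$ by $2D^2\|p\|$. Thus
$$|p(\pi_r^\pm)-p(\pi_r)|\le\frac{\|p\|}{8K\Lambda}.$$
With Lemma A.4, this gives $\|p\|\le2\Lambda\max_r|p(\pi_r^+)|$. The $K$ points $\pi_r^+$ therefore have a Lagrange basis $l_r\in\mathcal P$, satisfying
$$\|l_r\|\le2\Lambda,\qquad|l_r(\pi_i^-)-\mathbf 1_{\{r=i\}}|\le\frac1{2K}.$$
Put $\alpha_r=\sum_il_r(\pi_i^-)$, which lies in $[\frac12,\frac32]$. For all $p\in\mathcal P$ we have $\sum_r\alpha_rp(\pi_r^+)=\sum_ip(\pi_i^-)$. By Lemma A.2,
$$\psi_0=\sum_r\alpha_r\rho_{\pi_r^+}-\sum_r\rho_{\pi_r^-}\ \perp\ \mathcal V.$$

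*Extension to all of $\Omega$.* Let $h_r$ be the orthogonal projection of $s\,l_r(X,Y)$ onto $\mathcal V_0$. An Efron–Stein component on a set $S$ has supremum norm at most $2^{|S|}$ times that of the original function. Summing over subsets of the $2n$ shares gives
$$\|h_r\|_\infty\le\Lambda':=2\cdot3^{2n}\Lambda.$$
For $g\in\mathcal V$, use in turn conditioning, Lagrange interpolation, the definition of $h_r$, and (8):
$$\begin{aligned}\mathbb E[sg]&=\mathbb E[s\,\tilde g(\boldsymbol\sigma;X,Y)]=\sum_r\mathbb E[s\,l_r(X,Y)\,\tilde g(\boldsymbol\sigma;\pi_r^+)]\\&=\sum_r\mathbb E[h_r\,\tilde g(\boldsymbol\sigma;\pi_r^+)]=\sum_r\mathbb E[\rho_{\pi_r^+}h_rg].\end{aligned}$$
Consequently
$$\psi=s-\sum_rh_r\rho_{\pi_r^+}+2\Lambda'\psi_0$$
is orthogonal to $\mathcal V$. It satisfies $\|\psi\|_\infty\le D^{O(D^2)}$ and
$$s\psi=1+\sum_r(2\Lambda'\alpha_r-h_r)\rho_{\pi_r^+}+2\Lambda'\sum_r\rho_{\pi_r^-}\ge1.$$

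*Rank.* We use the following theorem of Forster et al. [17]. If a real matrix $\mathsf A$ has $\mathcal N$ entries, all nonzero, then every matrix with the same sign pattern has rank at least $\sqrt{\mathcal N}\min_{i,j}|\mathsf A_{ij}|/\|\mathsf A\|$. Applying it to $[\psi]$ and using Lemma A.3 gives
$$d\ge N^{(D+1)/2}/\|\psi\|_\infty\ge m^{D/2}D^{-O(D^2)}.$$
This completes the proof. ∎

**Proof of Corollary 3.1.** Truncating the series for $e^{z^\top u}$ at degree $O(\mathcal L(\varepsilon))$ gives the explicit upper bound. By (1), the sign of $\varphi_k(t)^\top\vartheta$ is correct whenever $|f_k-t|>C_1^D(C_1/D)^{D^2}$. Levels $t$ outside $[1/6,6]$ are trivial. This gives the implicit upper bound, and the argument for Corollary 2.7(2) gives its form in the last column.

For the lower bounds in the middle column, let $c'>0$ be a small constant. Take $D=\lfloor c'\mathcal L(\varepsilon)\rfloor$ in Theorem 2.10(a), and $D=\lfloor c'\sqrt{\mathcal L(\varepsilon)}\rfloor$ in Theorem 2.10(b). Since $\varepsilon\ge m^{-A}$, the powers of $D$ are of lower order than the powers of $m$.

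For the last column, take $\varepsilon=D^{-CD}$ and $D=\lfloor m^{1/(2C(1+\gamma))}\rfloor$ in part (a). This gives $\mathcal A(m)\ge m^{D/2}$. In part (b), take $\varepsilon=D^{-CD^2}$ and $D=\lfloor c_\gamma\log m/\log\log m\rfloor$, with $c_\gamma>0$ small. This gives
$$\mathcal A(m)\ge m^{D/2}D^{-C(1+\gamma)D^2}\ge m^{D/4},$$
as required. ∎
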